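# Efficient inference with estimating functions in the MapReduce paradigm when the dimension grows

Claude

*Autonomous unpublished manuscript*

**Summary.** Zhou and Song (2017) showed that weighting the estimating functions of separate data batches by their sensitivity and variability is at least as efficient as solving one pooled equation. Their theory needs a fixed number $p$ of parameters and fewer than $\sqrt n$ batches. We determine what replaces their information bound when $p$ grows, in linear regression with Gaussian covariates and general errors. Let $J(\lambda)$ be the total Fisher information of the batch errors after normal noise of variance $\lambda$ has been added to them. The best squared error attainable in few passes over the data is the largest root of $\lambda J(\lambda)=p$. A logarithmic number of passes attains it, and almost $p$ passes cannot improve on it. The attaining procedure accepts arbitrary estimating functions, smooth or not, and finds their optimal weights by itself. It allows batches far smaller than $p$ and sample sizes from $(1+\eta)p$ to $\exp(p^{1/8})$, for any fixed $\eta>0$. It adapts to unknown error laws and yields an exact confidence distribution for every contrast.

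## 1. Introduction

When data are stored in many batches, the basic operation of a distributed system is a pass: each node evaluates an estimating function on its own records, and the results are added. The batches often differ in quality, so they should not be added with equal weights. Zhou and Song (2017) made this precise through their Rao-type confidence distribution. If batch $k$ has sensitivity $s_k$ and variability $v_k$, their estimator attains the information $\sum_k s_k^\top v_k^{-1}s_k$. This is optimal in the senses of Crowder (1987) and Hansen (1982), and is at least the information of the pooled equation. They left open the treatment of growing dimension, of more than $\sqrt n$ batches, and of breakdown under contamination.

We study these problems in the model
$$y_k=X_k\theta_0+\varepsilon_k\in\mathbb R^{n_k},\qquad k=1,\dots,K. \tag{1}$$
We stack it as $y=X\theta_0+\varepsilon$, with $n=\sum_k n_k$. The rows of $X$ are independent $N(0,\Sigma)$ vectors in $\mathbb R^p$, and $\varepsilon$ is independent of $X$. The errors may be skewed, heavy tailed, dependent within a batch and of very different sizes in different batches. The loss is $\|h\|_\Sigma^2=h^\top\Sigma h$. When $n_k<p$, no batch has an estimator of its own to report. Two questions arise.

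(a) Given a collection of estimating functions, what accuracy can be reached by combining them?

(b) What accuracy can be reached by any procedure that makes few passes, and must the error laws be known to reach it?

Partial answers exist. Gu and Chen (2023) and Guerre and Wang (2026) aggregate many local estimators with estimated weights, which requires growing batches. For $n/p$ tending to a constant, Bean et al. (2013) and Donoho and Montanari (2016) found the error of M-estimators, and Zhou, Venkataramanan and Zou (2026) treat Huber's estimator under heteroscedasticity. In that regime, for identically distributed errors of known law, $\lambda J(\lambda)=p$ is the familiar fixed point equation of Bayes-optimal approximate message passing. Celentano et al. (2020) and Montanari and Wu (2022) proved that such message passing is optimal among first order methods with a fixed number of Lipschitz steps.

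The idea that any denoiser should yield a regression method is due to Donoho et al. (2013) and Metzler et al. (2016); see also Dey and Donoho (2025). Berthier et al. (2020) justified it for Lipschitz denoisers, a fixed number of steps and proportional $n$ and $p$. Li and Wei (2024) allow many steps in sparse and robust regression. Compton and Schramm (2026) study heteroscedastic and adaptive regression and their computational limits. Smoothed Fisher information was used for location estimation by Gupta et al. (2022).

A short heuristic explains our answer. Let $\Sigma=I$, and suppose that an estimate with squared error $\lambda$ were independent of the data. Its residuals would be the true errors plus normal noise of variance $\lambda$. One Newton step would then leave squared error $p/j(\lambda)$, where $j(\lambda)$ is the Godambe information under these smoothed errors. Progress is thus possible while $\lambda j(\lambda)>p$. The difficulty is that the same data are used at every step, so the independence is false.

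We prove that the heuristic nevertheless gives the right answer, in four respects.

(i) *Generality.* The bound is attained for arbitrary measurable estimating functions, without assuming that $n/p$ is bounded (Theorems 1 and 2).

(ii) *Optimality.* With Fisher information in place of Godambe information, the bound is attained for all batch error laws. Once the errors contain an exponentially small normal component, no procedure making almost $p$ passes can improve on it, however it processes their results (Theorem 3).

(iii) *Scalability.* The number of passes is logarithmic in $n$ and in the ratio of the initial to the final error.

(iv) *Robustness.* The error laws need not be known (Theorem 4), and confidence intervals are exact whatever the errors are (Theorem 5).

Section 2 defines smoothed information and Section 3 the estimator. Section 4 treats efficiency and Section 5 inference. Section 6 gives three examples and Section 7 concludes. Conditions and proofs are in the Appendix.

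## 2. Rao-type statistic and smoothed information

Fix $\eta\in(0,1/2]$ and put $\kappa=\eta/10$. Limits are taken as $p\to\infty$, and everything except $\eta$ may vary with $p$. "With high probability" means with probability tending to one. The procedure uses a crude scale bound $R$ and a number $L$ with $\log n\le L\le p^{1/8}$. It can resolve squared errors down to $e^{-L}R^2$. Typically $L$ is a multiple of $\log n$.

For $\lambda>0$ let
$$A=\varepsilon+\sqrt\lambda\,W,\qquad W\sim N(0,I_n)\text{ independent of }\varepsilon .$$
A *class of estimating functions* is a family of measurable maps $\Psi_\lambda:\mathbb R^n\to\mathbb R^{n\times M}$. Each column $\psi$ stands for the estimating function $X^\top\psi(y-X\theta)$. We require $\Psi_\lambda$ to be constant in $\lambda$ on each *cell* $[(1+\kappa)^i,(1+\kappa)^{i+1})$, $i\in\mathbb Z$. We write $\underline\lambda$ for the left end of the cell containing $\lambda$. With $\Psi=\Psi_\lambda(A)$, define the Rao-type statistic
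$$Q(\lambda)=W^\top\Psi(\Psi^\top\Psi)^{-}\Psi^\top W=\max_\beta\{2W^\top\Psi\beta-\|\Psi\beta\|^2\}. \tag{2}$$

The class is *batchwise* if the rows $\Psi_k$ belonging to batch $k$ depend only on $A_k$. Its smoothed sensitivity and variability are then
$$s_k(\lambda)=\lambda^{-1/2}E(\Psi_k^\top W_k),\qquad v_k(\lambda)=E(\Psi_k^\top\Psi_k).$$
For smooth functions, Stein's identity shows that $s_k$ is the usual expected derivative. The *smoothed Godambe information* is
$$j(\lambda)=\sup_\beta\sum_k\{2\beta^\top s_k(\lambda)-\beta^\top v_k(\lambda)\beta\}, \tag{3}$$
where $\beta$ ranges over vectors with $\sqrt\lambda\|\Psi_k(a)\beta\|\le L^2$ for all $k$ and $a$. When this constraint is inactive, (3) is Hansen's quadratic form $(\sum s_k)^\top(\sum v_k)^{-1}(\sum s_k)$.

Let $F_k$ be the law of $\varepsilon_k$, let $\phi_\lambda$ be the $N(0,\lambda I)$ density, and let $I(f)=\int\|\nabla f\|^2/f$. The *smoothed Fisher information* is
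$$J(\lambda)=\sum_kI(F_k*\phi_\lambda)=\lambda^{-1}\sum_kE\|\mu_k\|^2,\qquad \mu_k=E(W_k\mid A_k). \tag{4}$$
Completing the square in (3) gives $j\le J$.

## 3. Estimation from parallel datasets

### 3.1. Definition

The procedure has two versions.

* In the *isotropic version*, $\Sigma=I$ is known. Put $X'=X$ and $\theta_{\rm init}=0$.
* In the *general version*, $\Sigma$ is unknown. Draw a uniform orthogonal matrix $O$ and an independent matrix $\Lambda\sim{\rm Wishart}_p(n,I)$. Put $X'=X(X^\top X)^{-1/2}O\Lambda^{1/2}$, and let $\theta_{\rm init}$ be the least squares coefficient of $y$ on $X'$.

In both versions $X'$ has independent standard normal entries and the same column space as $X$.

Append to $X'$ a further $q=\lceil\kappa p\rceil$ independent standard normal columns, which we call *sentinels*. This gives a matrix $\bar X$ with $d=p+q$ columns. For $\theta\in\mathbb R^d$, let $S\theta$ be $\sqrt{d/q}$ times its last $q$ coordinates. The true sentinel coefficients are zero, so $S\theta$ shows a sample of the error of $\theta$.

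Draw $\theta^{(0)}\sim N((\theta_{\rm init},0),R^2I_d)$ and put $T=\lceil100L/\eta^2\rceil$. Given orthonormal $b_0,\dots,b_{t-1}\in\mathbb R^n$, let
$$D_t={\rm span}(\bar X^\top b_0,\dots,\bar X^\top b_{t-1}),\qquad \theta^{(t)}=\arg\min\{\|S\theta\|:\theta\in\theta^{(0)}+D_t\}.$$
Round $t=0,\dots,T-1$ has three steps.

1. Apply the Gram–Schmidt process to $-S\theta^{(0)},S\bar X^\top b_0,\dots,S\bar X^\top b_{t-1}$, obtaining $\hat u_0,\dots,\hat u_t$. Form the corrected residual
$$r_t=y-\bar X\theta^{(t)}+\sqrt d\sum_{i<t}\langle S\theta^{(t)},\hat u_{i+1}\rangle b_i .$$
2. Let $\lambda_t$ be the left end of the cell containing $\|S\theta^{(t)}\|^2$. Draw $\zeta_t\sim N(0,I_n)$, and evaluate $\Psi_{\lambda_t}$ and $\Psi_{(1+\kappa)\lambda_t}$ at $r_t+\sqrt{\kappa\lambda_t}\,\zeta_t$. Let $g_t$ be the projection of $\zeta_t$ on the span of these $2M$ columns.
3. Let $b_t$ be the normalized component of $g_t$ orthogonal to $b_0,\dots,b_{t-1}$. If that component vanishes, take any unit vector orthogonal to them.

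The estimator $\hat\theta$ consists of the first $p$ coordinates of $\theta^{(T)}$ in the isotropic version. In the general version it is $(X^\top X)^{-1}X^\top\bar X\theta^{(T)}$.

The sum in step 1 is the Onsager correction of message passing. Here it is measured on the sentinels, so inaccuracies in it do not accumulate. Validation on held-out random measurements goes back to Ward (2009). Step 2 is denoising score matching (Vincent, 2011). It produces Hansen's weights without computing any derivative.

### 3.2. Crowder's and Hansen's optimality

Conditions (C1)–(C4) are listed in Appendix A.

**Theorem 1.** *Assume (C1)–(C3). Suppose that*
$$P\{Q(\lambda)\ge(1+\eta)p\}\ge1-e^{-L^3}\quad\text{for every }\lambda\in[\lambda_*,2pR^2]. \tag{5}$$
*Then $\|\hat\theta-\theta_0\|_\Sigma^2\le\lambda_*$ with high probability.*

*Remark 1.* The theorem assumes no continuity of $\Psi_\lambda$ and no independence among the errors. Let $\mathcal D$ be any denoiser satisfying
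$$\|\mathcal D(A)-\varepsilon\|^2\le\|A-\varepsilon\|^2-(1+\eta)p\lambda$$
with the probability in (5). By (2), the single column $A-\mathcal D(A)$ satisfies (5). Regression thus reduces to removing normal noise from the error vector.

**Theorem 2.** *Assume (C1)–(C4), and let the class be batchwise. If $\lambda j(\lambda)\ge(1+2\eta)p$ for every $\lambda\in[\lambda_*,2pR^2]$, then $\|\hat\theta-\theta_0\|_\Sigma^2\le\lambda_*$ with high probability.*

For fixed $p$, the mean squared error of the optimally weighted estimator is asymptotically $p/j(0)$. Theorem 2 says that for large $p$ the same formula holds as an upper bound, with the information evaluated at the error itself.

## 4. Large sample properties

### 4.1. Asymptotic efficiency

We say that a procedure makes $T$ *passes* if it is given all of $y$ and learns about $X$ only through $T$ products of the form $X\theta$ or $X^\top g$. The vectors $\theta$ and $g$ may be chosen adaptively by arbitrary randomized rules, with no limit on computation. Evaluating an estimating function takes two passes. The isotropic version of our procedure makes $O(L)$ passes, and $p$ passes suffice to read the whole of $X$.

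**Theorem 3.** *Assume (C1), (C2) and (C4).*

*(a) Assume also (C3), and suppose that $\lambda J(\lambda)\ge(1+3\eta)p$ for all $\lambda\ge\lambda_*$. There is a batchwise class with $M=\lceil10L\rceil$, depending on the laws $F_k$, for which $\|\hat\theta-\theta_0\|_\Sigma^2\le\lambda_*$ with high probability.*

*(b) Let $\Sigma=I$, and let $\theta_0$ be uniform on the sphere of radius $R$, independently of $(X,\varepsilon)$. Suppose that $0<\lambda\le\eta R^2/4$ and $\lambda J(\lambda)\le(1-\eta)p$. Suppose that each $\varepsilon_k$ contains an independent $N(0,e^{-L}\lambda I)$ summand. Then every procedure making at most $p/L^3$ passes has squared error at least $\lambda$ with high probability, even if it knows $R$ and the $F_k$.*

*Remark 2.* Let $\lambda^\circ(x)$ be the largest root of $\lambda J(\lambda)=x$. Under these conditions the optimal squared error lies between $\lambda^\circ\{(1-\eta)p\}$ and $\lambda^\circ\{(1+3\eta)p\}$, for every budget from $O(L)$ to $p/L^3$ passes. The normal summand in (b) only shifts the argument of $J$ by $e^{-L}\lambda$. It prevents one exact real number from carrying unlimited information.

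### 4.2. Adaptation

The class in Theorem 3(a) depends on the error laws. In two broad settings a single class serves for all of them.

**Theorem 4.** *Assume (C1), (C2) and (C4), with $n_k=m$ for all $k$. In each case below there is a batchwise class with $M\le p/L$ that does not depend on the error laws.*

*(a) Let $m$ be fixed, and let all $F_k$ equal a fixed law $F$ on $\mathbb R^m$ with $I(F)<\infty$. Then $j(\lambda)/J(\lambda)\to1$ uniformly in $\lambda>0$.*

*(b) Let each $F_k$ be any mixture of the laws $N(0,\sigma^2I_m)$, $\sigma\ge0$, and put $\bar F=K^{-1}\sum_kF_k$. Then, uniformly in $\lambda>0$ and in the $F_k$,*
$$\lambda j(\lambda)\ge\{1-o(1)\}\,\lambda K\,I(\bar F*\phi_\lambda)-o(1).$$

*Remark 3.* In (a), if $n/p\to\infty$, Theorem 2 gives squared error at most $(1+3\eta)p/\{KI(F)\}$. Up to $\eta$ this is the Cramér–Rao bound for known $F$, so adaptation in the sense of Bickel (1982) extends to $p=o(n)$.

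Part (b) covers the problem of Neyman and Scott (1948) with arbitrary variances and any batch size up to $L$, including one. If the variances are drawn independently from a common law, the estimator matches the lower bound for procedures that know that law.

## 5. Implementation and confidence distribution

Each round computes $\bar X\theta^{(t)}$ locally and $\bar X^\top b_t$ as a sum over nodes. It also solves least squares problems with at most $2M$ and $T$ unknowns. The general version needs $X^\top X$ and $X^\top y$ once at the start.

For inference, append $q$ further standard normal columns to $X$, and apply the general version to the enlarged design $X^+$. Let $\hat y=X^+\hat\theta^+$ be the fitted vector, and put
$$\tilde\theta=(X^\top X)^{-1}X^\top\hat y,\qquad\tilde\sigma^2=\|\hat y-X\tilde\theta\|^2/q,\qquad{\rm se}^2(c)=\tilde\sigma^2c^\top(X^\top X)^{-1}c .$$

**Theorem 5.** *Assume (C1) and fix $c\ne0$. Conditionally on $\tilde\sigma>0$, the ratio $c^\top(\tilde\theta-\theta_0)/{\rm se}(c)$ has exactly the $t_q$ distribution, for every error law and every class. If the assumptions of Theorem 1 hold for $X^+$, then ${\rm se}^2(c)\le\lambda_*\,c^\top\Sigma^{-1}c/p$ with high probability.*

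Inverting this pivot gives an exact confidence distribution for $c^\top\theta_0$. A poor choice of estimating functions lengthens the intervals but does not change their coverage.

## 6. Several examples

### 6.1. Median regression

Take single observations as batches, grouped into at most $p/L$ sub-datasets. Sub-dataset $g$ has $N_g$ observations with error law $F_g$. Use one column per sub-dataset, equal to the sign of the residual on that sub-dataset and zero elsewhere. With weights $2(F_g*\phi_\lambda)(0)$, formula (3) gives
$$j(\lambda)=4\sum_gN_g\,(F_g*\phi_\lambda)(0)^2 .$$
For densities continuous at zero, the limit as $\lambda\to0$ is the information of Zhou and Song. No density is estimated.

### 6.2. Generalized estimating equations

Let batch $k$ contain $m_k$ subjects, each measured $l$ times, with independent $N(0,\Omega_k)$ error vectors. The matrices $\Omega_k$ are unknown and unrestricted. Here $J(\lambda)=\sum_km_k\,{\rm tr}(\Omega_k+\lambda I)^{-1}$.

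Arrange $A_k$ as an $m_k\times l$ matrix, put $c_k=(m_k-l-1)_+$, and take the function $\psi_k=c_kA_k(A_k^\top A_k)^{-1}$ of Efron and Morris (1972). Its inner product with $\lambda^{-1/2}\mu_k=A_k(\Omega_k+\lambda I)^{-1}$ is the constant $c_k{\rm tr}(\Omega_k+\lambda I)^{-1}$. By the inverse Wishart formula, this constant also equals $E\|\psi_k\|^2$. Set $\psi_k$ to zero when $\underline\lambda\|\psi_k\|^2>L^2$, which has probability at most $1/L$ by Markov's inequality. Then
$$j(\lambda)\ge(1-2/L)\sum_k(m_k-l-1)_+\,{\rm tr}(\Omega_k+\lambda I)^{-1}.$$
An unknown covariance matrix therefore costs at most $l+1$ subjects of its batch, whatever $p$ is.

### 6.3. Contaminated data

Suppose that a fraction $\alpha$ of the errors vanish and the others are arbitrary. Condition on $\varepsilon$, so that (C4) holds with single observations as batches. The sign function has total sensitivity at least $2\alpha n(2\pi\lambda)^{-1/2}$ and total variability $n$. Hence $\lambda j(\lambda)\ge2\alpha^2n/\pi$ for all $\lambda$. The squared error is therefore at most $e^{-L}R^2$ once $\alpha^2n\ge(\pi/2)(1+2\eta)p$. The order $p/\alpha^2$ is known (d'Orsi et al., 2021).

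Theorem 3(b) shows that this breakdown threshold is nearly the best possible in few passes. For small $\alpha$ put $h=3\alpha$, and let $F$ have masses proportional to $\phi_1(ih)$ at the points $ih$, $i\in\mathbb Z$. Its atom at zero exceeds $\alpha$. By Poisson summation, $F*\phi_\lambda$ is proportional to
$$\phi_{1+\lambda}(x)\sum_{i\in\mathbb Z}\exp\Big\{-\frac{2\pi^2i^2\lambda}{(1+\lambda)h^2}\Big\}\cos\frac{2\pi ix}{(1+\lambda)h}.$$
At $\lambda=h^2\log(1/h)$ the sum has logarithmic derivative $O(h^8)$, so $I(F*\phi_\lambda)\le2$. Adding the small normal summand cannot increase this information. Thus, if $18n\alpha^2\log(1/\alpha)\le(1-\eta)p$, the squared error remains above $\lambda$.

Diakonikolas et al. (2025) proved a statistical query lower bound of order $\sqrt p/\alpha^2$, up to logarithms, and conjectured linear dependence on $p$. The calculation above gives that dependence for procedures making few passes, when exponentially small noise is present.

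## 7. Concluding remarks

The optimal weighting of Zhou and Song persists in high dimensions, provided that information is computed for errors blurred by the error of the estimator. The resulting equation describes both what a few passes achieve and what many passes cannot improve.

The results have limitations. The proofs use a linear model with Gaussian covariates independent of the errors, so the Cox model and general designs are not covered. Theorem 3(b) concerns procedures making fewer than $p$ passes, and an estimator that reads all of $X$ may do better for some error laws. The constants have not been optimized, and we have not studied performance at moderate $p$.

## Appendix A. Notation and conditions

* **(C1)** The rows of $X$ are independent $N(0,\Sigma)$ with $\Sigma$ positive definite, $\varepsilon$ is independent of $X$, and $n\ge(1+\eta)p$.
* **(C2)** $\log n\le L\le p^{1/8}$ and $M\le p/L$.
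* **(C3)** $e^{-L}R^2\le\lambda_*\le R^2$. In the isotropic version, $\|\theta_0\|\le R$. In the general version, $\|\varepsilon\|^2\le nR^2$ with high probability.
* **(C4)** The vectors $\varepsilon_1,\dots,\varepsilon_K$ are independent, and $n_k\le L$.

A larger sub-dataset of independent subjects is treated as a union of batches. Note that $L\to\infty$. Constants $C$ depend only on $\eta$. We use four standard facts.

**(G1)** Suppose that a standard normal matrix is multiplied adaptively on the left by vectors spanning $G$ and on the right by vectors spanning $U$. Given the results, its compression to $G^\perp\times U^\perp$ is standard normal (Bolthausen, 2014; Bayati and Montanari, 2011).

**(G2)** For $a\ge b$, the singular values of an $a\times b$ standard normal matrix lie in $\sqrt a\pm(\sqrt b+x)$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001). By Jensen's inequality and Gaussian concentration, the upper bound also holds when a fixed set of entries is replaced by zeros.

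**(G3)** For a standard normal vector $\zeta$, the Cauchy–Schwarz inequality gives $P(\zeta+a\in B)\le e^{\|a\|^2/2}P(\zeta\in B)^{1/2}$.

**(G4)** Under (C4), $E\exp(\|W_k\|^2/4)\le e^L$, and by Jensen's inequality the same holds for $\mu_k$. Since $K\le e^L$, it follows that $\sum_kE\|\mu_k\|^21\{\|\mu_k\|>L\}=o(1)$ uniformly.

## Appendix B. Proofs of the main theorems

### B.1. Proof of Theorem 1

**Step 1: an independent start.** Let $\bar\theta\in\mathbb R^d$ satisfy $\bar X\bar\theta=X\theta_0$ and $S\bar\theta=0$. Put $\tilde h_t=\bar\theta-\theta^{(t)}$. Then $S\theta^{(t)}=-S\tilde h_t$ and $y-\bar X\theta^{(t)}=\varepsilon+\bar X\tilde h_t$. Hence all the $\tilde h_t$ are functions of $\bar X$, $\varepsilon$, $\tilde h_0$ and the $\zeta_t$.

Given $(X,\bar X,\varepsilon)$, the vector $\tilde h_0$ is normal with covariance $R^2I$, and with high probability its mean has norm at most $CR$. In the general version this follows from (C3) and (G2), since that norm is at most $\|\varepsilon\|/\sigma_{\min}(X')$. By (G3), it suffices to prove each high probability statement below when $\tilde h_0\sim N(0,R^2I)$ is independent of everything else. We assume this.

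**Step 2: a representation of the design.** Put $u_0=\tilde h_0/\|\tilde h_0\|$, $z_0=\bar Xu_0$ and $U_t={\rm span}(u_0,\dots,u_t)$. Suppose that $\bar Xu_0,\dots,\bar Xu_t$ and $\bar X^\top b_0,\dots,\bar X^\top b_{t-1}$ have been revealed, and that $D_t\subset U_t$. Together with $\varepsilon$, $\tilde h_0$ and $\zeta_0,\dots,\zeta_t$, they determine $b_t$.

By (G1), the component $\xi_t$ of $\bar X^\top b_t$ orthogonal to $U_t$ is standard normal on $U_t^\perp$. Put $u_{t+1}=\xi_t/\|\xi_t\|$. The vector $\bar Xu_{t+1}$ has coordinate $0$ along $b_i$ for $i<t$ and coordinate $\|\xi_t\|$ along $b_t$. It is standard normal on the orthogonal complement of these vectors. Filling in with independent standard normal variables $\gamma_{it}$ gives
$$\bar Xu_{t+1}=z_{t+1}+\|\xi_t\|b_t-\sum_{i\le t}\gamma_{it}b_i ,$$
where $z_{t+1}$ is standard normal given the past.

Thus $Z=(z_0,\dots,z_T)$ is a standard normal matrix independent of $\varepsilon$, and $U=(u_0,\dots,u_T)$ is a uniform orthonormal frame. In particular $U$ has the law of $H(H^\top H)^{-1/2}$ for a standard normal matrix $H$. As $T\le CL$, (G2) shows that with high probability
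$$\max_t\big|\|\xi_t\|-\sqrt d\big|+\|(\gamma_{it})\|+\big|\|\tilde h_0\|/R-\sqrt d\big|\le C\sqrt L,$$
$$\|Z\|\le\sqrt n+C\sqrt L,\qquad\|(SU)^\top SU-I\|\le C\sqrt{L/p}.$$
Call this event $\mathcal E$. On $\mathcal E$, every $h=Ux\in U_t$ satisfies
$$\bar Xh=Zx+\sqrt d\sum_{i<t}x_{i+1}b_i+\rho,\qquad\rho\in{\rm span}(b_0,\dots,b_{t-1}),\quad\|\rho\|\le C\sqrt L\|x\|. \tag{6}$$

Let $h_t$ be the projection of $\tilde h_0$ on $D_t^\perp$, and put $e_t=\|h_t\|$. Then $e_t$ is non-increasing, $U_t=D_t\oplus{\rm span}(h_t)$, and $\bar Xh_t\perp b_0,\dots,b_{t-1}$. Put $a_t=\langle b_t,\bar Xh_t\rangle/e_t$. The component of $\bar X^\top b_t$ orthogonal to $D_t$ is $a_th_t/e_t+\xi_t$, so
$$e_{t+1}^2=\frac{e_t^2}{1+a_t^2/\|\xi_t\|^2}. \tag{7}$$

**Step 3: accuracy of the sentinels.** Work on $\mathcal E$, and write $h_t=Ux$ and $\tilde h_t=U\tilde x$. Since $\tilde h_t$ minimizes $\|Sh\|$ over $h_t+D_t$, and $h_t\perp D_t$,
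$$\|S\theta^{(t)}\|=\{1+o(1)\}e_t,\qquad\|\tilde x-x\|=o(e_t),\qquad\langle x,\tilde x\rangle=e_t^2. \tag{8}$$

The coefficient of $u_{i+1}$ in $\bar X^\top b_i$ is positive. Hence $S(u_0,\dots,u_t)=(\hat u_0,\dots,\hat u_t)\Gamma$, where $\Gamma$ is upper triangular with positive diagonal. In the identity
$$\Gamma-\Gamma^{-\top}=\Gamma^{-\top}(\Gamma^\top\Gamma-I),$$
the matrix $\Gamma^{-\top}$ is lower triangular, and $|a-1|\le|a-1/a|$ for $a>0$. Therefore
$$\|\Gamma-I\|_F\le2\|\Gamma^\top\Gamma-I\|_F\le CL/\sqrt p .$$
Since $\langle S\theta^{(t)},\hat u_i\rangle=-(\Gamma\tilde x)_i$, (6) gives
$$\|r_t-\varepsilon-Z\tilde x\|\le CLe_t. \tag{9}$$

**Step 4: progress in one round.** We show that, with high probability, $a_t\ge\eta\sqrt p/4$ for all $t<T$ such that $e_t^2\ge\lambda_*/(1+\kappa/2)$.

Fix $t$. For each cell end $\ell$, take a net of mesh $\sqrt\ell/n$ and size at most $(5n)^{t+1}$ in the ball of radius $2\sqrt\ell$ in $\mathbb R^{t+1}$. An *index* is a triple $(\ell,x^\circ,\tilde x^\circ)$, with $x^\circ,\tilde x^\circ$ in this net, such that
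$$\lambda:=\|\tilde x^\circ\|^2+\kappa\ell\ \in\ [\ell,(1+\kappa)^2\ell)\cap[\lambda_*,2pR^2].$$
There are at most $e^{CL^2}$ indices.

Fix an index, put $\tau=\sqrt{\kappa\ell}$, and let $\zeta$ be standard normal and independent of $(\varepsilon,Z)$. Then $W=(Z\tilde x^\circ+\tau\zeta)/\sqrt\lambda$ is standard normal and independent of $\varepsilon$. Let $\Pi$ be the projection on the columns of $\Psi_\ell$ and $\Psi_{(1+\kappa)\ell}$, evaluated at $\varepsilon+\sqrt\lambda W$. One of these two maps is $\Psi_\lambda$. Put $\omega=\sqrt{2M}+\sqrt{2L^3}=o(\sqrt p)$. Except with probability $3e^{-L^3}$,
$$\|\Pi W\|^2\ge(1+\eta)p,\qquad\Big\|\Pi\Big(\zeta-\frac{\tau}{\sqrt\lambda}W\Big)\Big\|\le\omega,\qquad\Big\|\Pi\Big(Zx^\circ-\frac{\langle x^\circ,\tilde x^\circ\rangle}{\sqrt\lambda}W\Big)\Big\|\le2\omega\sqrt\ell. \tag{10}$$
The first inequality is (5). In the other two, the vector in parentheses is spherical normal and independent of $(\varepsilon,W)$, and $\Pi$ has rank at most $2M$. For index $i$, let $\pi_i$ be the probability that (10) fails given $(\varepsilon,z_0,\dots,z_t)$. Then $E\pi_i\le3e^{-L^3}$.

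In the actual round, take $\ell=\lambda_t$ and round $x$ and $\tilde x$ to the net. On $\mathcal E$, if $e_t^2\ge\lambda_*/(1+\kappa/2)$, then (8) shows that this triple is an index for large $p$. Also $\lambda\le\{1+\kappa+o(1)\}e_t^2$. By (9), the estimating functions are evaluated at
$$\varepsilon+Z\tilde x^\circ+\tau(\zeta_t+\Delta),\qquad\|\Delta\|\le CL.$$
The triple and $\Delta$ are determined before $\zeta_t$ is drawn. Consider the event that the triple is an index, $\|\Delta\|\le CL$, and (10) fails for $\zeta=\zeta_t+\Delta$. By (G3), its probability is at most
$$e^{CL^2}\sum_iE\pi_i^{1/2}\le e^{CL^2-L^3/2}.$$
This tends to zero even after summing over $t$.

When (10) holds, $g_t=\Pi\zeta_t$ is within $o(\sqrt p)$ of $(\tau/\sqrt\lambda)\Pi W$, and $\tau^2/\lambda\ge\kappa/2$. So $g_t/\|g_t\|$ lies in the range of $\Pi$ and is within $o(1)$ of $\Pi W/\|\Pi W\|$. By (8) and (10),
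$$\frac{\langle g_t,Zx\rangle}{\|g_t\|}\ge\{1-o(1)\}\,e_t\sqrt{\frac{(1+\eta)p}{1+\kappa}} .$$
By (6), $\|\bar Xh_t-Zx\|\le\{1+o(1)\}e_t\sqrt{(1+\kappa)p}$. Since $\kappa=\eta/10$, it follows that
$$\langle g_t,\bar Xh_t\rangle\ge\|g_t\|\,e_t\,\eta\sqrt p/4 .$$
As $\bar Xh_t\perp b_0,\dots,b_{t-1}$, this gives $a_t\ge\eta\sqrt p/4$.

**Step 5: conclusion.** By (7), $e_t^2$ falls by a factor of at least $1+\eta^2/32$ in each round until it is below $\lambda_*/(1+\kappa/2)$. We have $e_0^2\le2pR^2\le2e^{2L}\lambda_*$ and $(1+\eta^2/32)^T\ge e^{3L}$. Hence
$$e_T^2\le\lambda_*/(1+\kappa/2).$$
With (8), this proves the isotropic case.

For the general version, write $h_T=Ux$. Its first coordinate is $x_0=e_T^2/e_0=o(e_T)$. By (6), the vector $\bar Xh_T-Zx$ lies in the span of the $b_i$ and has squared norm $\{1+o(1)\}de_T^2$. It is orthogonal to $\bar Xh_T$, so
$$\|\bar Xh_T\|^2=\|Zx\|^2-\|\bar Xh_T-Zx\|^2\le\{n-d+o(n)\}e_T^2 .$$
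By (6) and (8), $\|\bar X(\tilde h_T-h_T)\|=o(\sqrt n\,e_T)$. Since $n-p\ge\eta n/2$,
$$\|\bar X\tilde h_T\|^2\le(n-p)\lambda_*/(1+\kappa/3). \tag{11}$$

Given its column space, $X$ is independent of $\bar X\tilde h_T$. Write $X=V\Lambda_1^{1/2}\Sigma^{1/2}$, where $V$ is a uniform frame of that space and $\Lambda_1\sim{\rm Wishart}_p(n,I)$ is independent. With $u=V^\top\bar X\tilde h_T$,
$$\|\hat\theta-\theta_0\|_\Sigma^2=u^\top\Lambda_1^{-1}u ,$$
which has the law of $\|u\|^2/\chi^2_{n-p+1}$. The theorem follows from (11). ∎

### B.2. Proof of Theorem 2

We verify (5). Choose $\beta$ in (3) so that the vectors $u_k=\sqrt\lambda\Psi_k\beta$ satisfy $\|u_k\|\le L^2$ and
$$\mathcal G:=2a-b\ge(1+3\eta/2)p,\qquad a=\sum_kE\langle u_k,W_k\rangle,\quad b=\sum_kE\|u_k\|^2 .$$
If $b>a$, multiply $\beta$ by $a/b$, which does not decrease $\mathcal G$. We may therefore assume that $b\le\mathcal G$.

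By (2), $Q(\lambda)\ge\sum_k(2\langle u_k,W_k\rangle-\|u_k\|^2)$, a sum of independent terms. Multiply term $k$ by $1\{\|W_k\|\le L^2\}$. By (G4), this changes the sum with probability at most $e^{-L^3}/2$ and changes its mean by $o(1)$. The new term $k$ is bounded in absolute value by $3L^2\|u_k\|\le3L^4$, so the variances total at most $9L^4\mathcal G$. By Bernstein's inequality, the new sum falls below $(1+\eta)p$ with probability at most $\exp\{-p/(CL^4)\}\le e^{-L^3}/2$. ∎

### B.3. Proof of Theorem 3(a)

Fix a cell and put $\bar\lambda=(1+3\kappa)\underline\lambda$. Let $\bar\psi_k=\bar\lambda^{-1/2}\mu_k1\{\|\mu_k\|\le L\}$, with $\mu_k$ computed at level $\bar\lambda$. By (G4), the objective in (3) for this function at level $\bar\lambda$ equals $J(\bar\lambda)-o(1/\bar\lambda)$.

For $\lambda$ in the cell, consider $\psi_k=\bar\psi_k*\phi_{\bar\lambda-\lambda}$. Its sensitivity at level $\lambda$ equals that of $\bar\psi_k$ at level $\bar\lambda$, as is seen by regressing $W_k$ on the total added noise. Its variability is no larger, by Jensen's inequality. Its objective is therefore at least $J(\bar\lambda)-o(1/\bar\lambda)$.

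It remains to approximate all these functions within one class. The map $t\mapsto\sqrt{\bar\lambda}\,(\bar\psi_k*\phi_t)(a)$ is analytic on the disc $|t-t_0|\le t_0/2$, where $t_0=5\kappa\underline\lambda/2$. It is bounded there by $2^LL$, because $\int|\phi_t|=(|t|/{\rm Re}\,t)^{n_k/2}$. Take its first $M=\lceil10L\rceil$ Taylor coefficients at $t_0$ as the columns of the class.

For $t=\bar\lambda-\lambda$ we have $|t-t_0|\le t_0/5$. By Cauchy's estimate the Taylor remainder is at most $n^{-2}$, uniformly in $a$ and $k$. The Taylor polynomial therefore meets the constraint in (3), and using it changes $\lambda$ times the objective by $o(1)$. For $\lambda\ge\lambda_*$,
$$\lambda j(\lambda)\ge\frac{\bar\lambda J(\bar\lambda)}{1+3\kappa}-o(1)\ge(1+2\eta)p,$$
and Theorem 2 applies. ∎

### B.4. Proof of Theorem 3(b)

**Step 1: giving the procedure more information.** Count the final estimate as one more product $X\hat\theta$, so that there are $T\le p/L^3+1$ queries. We maintain subspaces $G_t\subset\mathbb R^n$ and $D_t\subset\mathbb R^p$, initially zero, with $X^\top G_t\subset D_t$. We reveal $X^\top$ on $G_t$, $X$ on $D_t$, and the projection of $\theta_0$ on $D_t$.

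Queries whose answers are known can be discarded. A *right query* is then a unit vector $w_t\perp D_t$, which is added to $D_t$. A *left query* is a unit vector $b_t\perp G_t$, which is added to $G_t$. In that case the normalized component $w_t$ of $X^\top b_t$ orthogonal to $D_t$ is added to $D_t$.

Let $h_t$ be the projection of $\theta_0$ on $D_t^\perp$, let $\nu_t=\|h_t\|^2$, and let $\Pi_t$ project on $G_t^\perp$. Then $\nu_0=R^2$, $Xh_t\perp G_t$, and the final squared error is at least $\nu_T$.

**Step 2: a Brownian representation.** Condition on $\varepsilon$ and on everything revealed. Rotations of $\mathbb R^p$ that fix $D_t$, applied to both $\theta_0$ and the rows of $X$, preserve this information. So $h_t$ is uniformly directed in $D_t^\perp$. Given also $h_t$, (G1) shows that $X$ is standard normal on $G_t^\perp\times(D_t\oplus{\rm span}\,h_t)^\perp$. Put $c_t=\langle w_t,h_t\rangle/\sqrt{\nu_t}$.

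* For a right query, $c_t$ is distributed as one coordinate of a uniform unit vector in $\mathbb R^{p-t}$.
* For a left query, put $a_t=\langle b_t,Xh_t\rangle/\sqrt{\nu_t}$. The new component of $X^\top b_t$ is $(a_t^2+\chi_t^2)^{1/2}w_t$, where $\chi_t^2\sim\chi^2_{p-t-1}$ and $w_t$ is independent and uniform in $D_t^\perp$. Here $c_t=a_t(a_t^2+\chi_t^2)^{-1/2}$.

In both cases write $w_t=c_th_t/\sqrt{\nu_t}+(1-c_t^2)^{1/2}u$, with $u$ a unit vector orthogonal to $D_t$ and $h_t$. Then $\nu_{t+1}=(1-c_t^2)\nu_t$ and $h_{t+1}=(1-c_t^2)h_t-c_t\sqrt{\nu_{t+1}}\,u$. Hence
$$Xh_{t+1}=\Pi_{t+1}\Big[\frac{\nu_{t+1}}{\nu_t}Xh_t+\Big\{\nu_{t+1}\Big(1-\frac{\nu_{t+1}}{\nu_t}\Big)\Big\}^{1/2}z\Big],$$
with $z$ a fresh standard normal vector. This is the transition of a Brownian motion run backwards from time $\nu_t$ to time $\nu_{t+1}$. We may therefore generate the interaction from a Brownian motion $B$ in $\mathbb R^n$, independent of $\varepsilon$, by setting
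$$Xh_t=\Pi_tB(\nu_t).$$

Put $A(\nu)=\varepsilon+B(\nu)$ and $r_t=\varepsilon+Xh_t=(I-\Pi_t)\varepsilon+\Pi_tA(\nu_t)$. The revealed quantities are recovered from
$$y=A(R^2),\quad a_t\sqrt{\nu_t}=\langle b_t,A(\nu_t)-\varepsilon\rangle,\quad\langle\theta_0,w_t\rangle=c_t\sqrt{\nu_t},\quad Xw_t=\frac{r_t-r_{t+1}}{c_t\sqrt{\nu_t}} .$$
(If $c_t=0$, then $\Pi_{t+1}Xw_t$ is drawn afresh.)

Let $\mathcal T$ be the set of left queries made while $\nu_t\ge\lambda$. Write $A=A(\lambda)$ and $W=B(\lambda)/\sqrt\lambda$. The increments of $B$ after time $\lambda$ are independent of $(\varepsilon,W)$. So each $b_t$ with $t\in\mathcal T$ is a function of $A$, of the earlier numbers $\langle b_i,W\rangle$, and of randomness independent of $(\varepsilon,W)$.

**Step 3: what an error below $\lambda$ requires.** A right query multiplies $1/\nu_t$ by $(1-c_t^2)^{-1}$. The product of these factors is $1+o_P(1)$, because the sum of the corresponding $c_t^2$ has mean at most $2T/p$. A left query increases $1/\nu_t$ by $\langle b_t,B(\nu_t)/\nu_t\rangle^2/\chi_t^2$, and $\min_t\chi_t^2\ge\{1-o_P(1)\}p$. Thus $\nu_T<\lambda$ implies
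$$\lambda\sum_{t\in\mathcal T}\langle b_t,B(\nu_t)/\nu_t\rangle^2\ge\{1-\lambda/R^2-o_P(1)\}p .$$
Given the past, $\sqrt\lambda\{B(\lambda)/\lambda-B(\nu_t)/\nu_t\}$ is centred normal with covariance at most $I$. The sum of its squared inner products with the $b_t$ therefore has mean at most $T=o(p)$. Outside an event of vanishing probability, $\nu_T<\lambda$ then implies
$$\sum_{t\in\mathcal T}\langle b_t,W\rangle^2\ge(1-\eta/2)p. \tag{12}$$

**Step 4: (12) is unlikely.** Extend the $b_t$, $t\in\mathcal T$, by a fixed rule to exactly $T$ orthonormal vectors. Let $P$ project on their span.

Write $\varepsilon=\varepsilon'+\sigma_0\zeta$, with $\sigma_0^2=e^{-L}\lambda$ and $\zeta$ standard normal. Then $A=\varepsilon'+(\lambda+\sigma_0^2)^{1/2}W'$ and
$$W=\alpha W'+(1-\alpha^2)^{1/2}W'',\qquad\alpha^2/(1-\alpha^2)=e^L,$$
where $\varepsilon',W',W''$ are independent and $W',W''$ are standard normal. The successive numbers $\langle b_t,W''\rangle$ are independent standard normal variables, so $E\|PW''\|^2=T$.

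Each $\langle b_t,W\rangle$ is therefore an observation of $W'$ through a Gaussian channel with signal-to-noise ratio at most $ne^L$. Given $A$ and the independent randomness, the mutual information between $W'$ and $P$ is at most $(T/2)\log(1+ne^L)\le2TL$.

Put $Y=W'-E(W'\mid A)$. By (G4) and Markov's inequality, the event
$$\mathcal A=\big\{E(e^{\|W_k'\|^2/4}\mid A)\le e^{3L}\text{ for all }k\big\}$$
has high probability. Given $A$, the $Y_k$ are independent and centred. On $\mathcal A$, Jensen's inequality gives $E(e^{\|W_k'\|^2/(12L)}\mid A)\le e$, so they are sub-Gaussian with variance proxy $CL$. For every fixed projection $P_0$ of rank $T$ it follows that
$$E[\exp\{\|P_0Y\|^2/(CL)\}\mid A]\le2^T\quad\text{on }\mathcal A .$$
The entropy inequality $E_\mu f\le{\rm KL}(\mu\|\nu)+\log E_\nu e^f$, applied to the conditional joint law of $(W',P)$ and the product of its marginals, now gives
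$$E\|PY\|^21_{\mathcal A}\le CL(2TL+T)=o(p).$$

Since $E(W\mid A)=\alpha E(W'\mid A)$, we obtain $\|PW\|\le\|E(W\mid A)\|+o_P(\sqrt p)$. Finally, $\|E(W\mid A)\|^2=\sum_k\|\mu_k\|^2$ has mean $\lambda J(\lambda)\le(1-\eta)p$. By (G4), with high probability no $\|\mu_k\|$ exceeds $L$, and the truncated sum has variance at most $L^2p$. Hence
$$\|PW\|^2\le\{1-\eta+o_P(1)\}p,$$
and (12) has vanishing probability. ∎

### B.5. Proof of Theorem 4

(a) Let $\varphi_1,\varphi_2,\dots$ be dense, in the $C^1$ norm, among compactly supported $C^1$ vector fields on $\mathbb R^m$. Put $\varrho=\max(1,\sqrt{\underline\lambda})$, and use the columns $\varrho^{-1}\varphi_i(A_k/\varrho)$, $i\le L$. We have $A_k/\varrho=a\varepsilon_k+bW_k$, with $(a,b)$ in the compact set
$$(\{1\}\times[0,2])\cup([0,1]\times[1,2]).$$
Let $I(a,b)>0$ be the Fisher information of this variable. Integration by parts and density in $L^2$ give
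$$I(a,b)=\sup_iE\{2\,{\rm div}\varphi_i-\|\varphi_i\|^2\}(a\varepsilon_k+bW_k),$$
a supremum of continuous functions of $(a,b)$.

The function $I(a,b)$ is itself continuous. At $(1,0)$ this follows from lower semicontinuity and $I(1,b)\le I(F)$. For $b>0$, the integrand $\|\nabla f\|^2/f$ is pointwise continuous in $(a,b)$. It is dominated by $E(\|\nabla\phi_{b^2}\|^2/\phi_{b^2})(x-a\varepsilon_k)$, which is also pointwise continuous and has integral $m/b^2$. The generalized dominated convergence theorem applies.

By Dini's theorem, finitely many $\varphi_i$ attain the supremum to any given relative accuracy, uniformly in $(a,b)$. They are bounded, so they meet the constraint in (3) for large $L$. Since $J(\lambda)=K\varrho^{-2}I(a,b)$, the claim follows.

(b) Put $\delta=L^{-3}$. Divide $\mathbb R^m$ into the ball of radius $\delta\sqrt{\underline\lambda}$ and successive shells whose radii grow by the factor $1+\delta$, stopping once the radius exceeds $n\sqrt{\underline\lambda}$. For each of these $O(L^4)$ regions, use the column $A_k1\{A_k\in\text{region}\}$.

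Let $x\sim\bar F*\phi_\lambda$. Given a random precision $\tau\le1/\lambda$, the vector $x$ is $N(0,I/\tau)$, so $V=\tau\|x\|^2\sim\chi_m^2$. The negative score is $\psi^*(x)=w(\|x\|)x$, where $w=E(\tau\mid x)$ is non-increasing. For a function $\psi$ common to all batches, the objective in (3) equals
$$K\{I(\bar F*\phi_\lambda)-E\|\psi-\psi^*\|^2\}.$$

Take $\psi(x)=w(r')x$, where $r'$ is the outer radius of the region containing $x$. With $D=(r'^2-\|x\|^2)/2$,
$$w(r')=\frac{E(\tau e^{-\tau D}\mid x)}{E(e^{-\tau D}\mid x)}\ge w(\|x\|)-E(\tau^2D\mid x).$$
In the ball $\tau D\le\delta^2$, and in the shells $\tau D\le2\delta V$. Splitting according to whether $V\le L^2$ gives
$$\|\psi-\psi^*\|\le2\delta L^2\|\psi^*\|+\lambda^{-1/2}E(V^{3/2}1\{V>L^2\}\mid x).$$
Here $\delta L^2\to0$, and the last term contributes $o(1)$ to $\lambda KE\|\psi-\psi^*\|^2$.

Outside the regions, $\psi=0$ and $\|\psi^*\|=E(V\mid x)/\|x\|$. This contributes $O(Km^2/n^2)=o(1)$. Finally, set $\psi$ to zero on every shell where the constraint in (3) fails. On such a shell $\sqrt\lambda\|\psi^*\|>L$ throughout, so by (G4) applied to $\bar F$ the further contribution is $o(1)$. ∎

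### B.6. Proof of Theorem 5

In the general version the initial error is a function of the whitened design, $\varepsilon$ and independent randomness. Hence, given the column space of $X^+$, the vector $w=\hat y-X\theta_0$ lies in that space and is independent of $X^+$.

Write $X^+=V\Gamma$ by the Gram–Schmidt process. Given the column space, $V$ is a uniform frame of it and is independent of the triangular factor $\Gamma$. So $u=V^\top w$ is spherically distributed in $\mathbb R^{p+q}$ and independent of $\Gamma$.

Let $\Gamma_1$ be the leading $p\times p$ block of $\Gamma$, so that $X^\top X=\Gamma_1^\top\Gamma_1$. Then
$$\tilde\theta-\theta_0=\Gamma_1^{-1}(u_1,\dots,u_p)^\top,\qquad q\tilde\sigma^2=\sum_{i>p}u_i^2 .$$
The stated ratio depends on $u$ only through its direction. It therefore has the same law as for standard normal $u$, which is $t_q$.

For the second claim, (11) applied to $X^+$ gives $\|w\|^2\le(n-p)\lambda_*$ with high probability. Also $\tilde\sigma^2=\{1+o_P(1)\}\|w\|^2/(p+q)$, and $c^\top(X^\top X)^{-1}c$ has the law of $c^\top\Sigma^{-1}c/\chi^2_{n-p+1}$. Since $p+q\ge(1+\kappa)p$, the bound follows. ∎
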